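# How Much Can a Guess Count? The Optimal Weight of Uninformed Digital Representatives in Collective Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Artificial Intelligence (GenAI) representative that has been told nothing still votes, using a guess. A lucky guess can serve a member better than her true preference, so she may withhold information even when revealing it is free. We determine how much weight a guess can receive if this is never to happen. A team chooses among $m\ge3$ alternatives by a deterministic, anonymous, near-unanimous rule that knows which ballots are guesses. Each guess lies within $r\ge1$ adjacent swaps of the member's true ranking. Among regular rules, the largest possible weight is exactly

$$\gamma^*=\frac1{1+\min\{r,\,m-2\}},$$

and the Borda rule with discounted guesses attains it. Regular rules are those defined by finitely many polynomial inequalities, and those whose multiway ties are no more frequent than dimension counting predicts. Without regularity, we obtain the same value for $r=1$ and for $r\ge\binom{m-1}2$, and an upper bound of order $\max\{r^{-1/2},1/m\}$ in between. Above these bounds, withholding pays on an $\Omega(1/n)$ fraction of the profiles with at most $n$ ballots. The value for arbitrary errors corresponds to a recent bound of Berker et al. on manipulation. The exact dependence on accuracy is new.

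## 1 Introduction

GenAI agents are beginning to take part in collective decisions on behalf of absent people [11, 12, 13]. Their appeal is that a member who has no time to speak is still counted. The difficulty is that the model has to guess what she would have said.

Chen, Huang and Luo [7] showed that this makes revelation strategic. In their game, two members pay to move their representatives from the model's prior toward their own preferences, and the outputs are averaged. They find that members withhold information, and they ask for mechanisms that mitigate this, for other aggregation rules, and for richer teams.

Cheaper communication alone does not solve the problem. Suppose that the prior is $0$, Alice prefers $3$ and Bob prefers $1$. Full revelation produces $2$, while Bob's silence produces $1.5$. Bob would keep quiet even if speaking were free.

A platform could remove this incentive by discarding all guesses, but absent members would then go unrepresented. The natural compromise is to count guesses for less than informed ballots.

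**Key Question 1.** *How much weight can a guess receive if no member is ever to gain by withholding?*

One would hope that accurate models could be given almost full weight, or that a sophisticated rule could compensate for the remaining errors.

**Key Question 2.** *How does this weight improve with the accuracy of the GenAI, and which rule achieves it?*

We answer both questions for deterministic, anonymous, near-unanimous rules on $m\ge3$ alternatives.

- **An exact law relating accuracy to weight.** If guesses can be wrong by $r$ adjacent swaps, the optimal weight among regular rules is $1/(1+\min\{r,m-2\})$ (Proposition 2 and Theorem 3). A single possible swap already halves a guess. A model that may misplace $m-2$ of the $\binom m2$ pairs earns no more weight than one that may be entirely wrong.
- **Optimality of a simple rule.** Discounted Borda attains the law. The competing rules need not be neutral, homogeneous or based on scores, and they may process the two kinds of ballot in unrelated ways.
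- **A bound without regularity.** Every rule obeys an upper bound of order $\max\{r^{-1/2},1/m\}$, which is exact for $r=1$ and for $r\ge\binom{m-1}2$ (Theorem 4). Whether an irregular rule can beat the law between these values remains open.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the main results, Section 5 compares outcomes with direct participation, and Section 6 gives numerical values. Section 7 concludes. The appendices prove the two theorems.

## 2 Related Work

**Digital Representatives.** Jarrett et al. [11] train language agents to stand in for people. Majumdar, Elkind and Pournaras [13] study empirically the replacement of abstainers by such agents. The Habermolt platform [12] distinguishes autonomous from user-directed contributions, and reports that users rarely correct their agents. Costly revelation was modeled by Castro, Gao and Martin [6] for one user and by Chen et al. [7] for two. *We keep the revelation decision of [7] and optimize over the aggregation rule, for teams of any size.*

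**Participation and Manipulation.** If guesses are discarded, our incentive requirement is Moulin's participation axiom [15]. If they cannot be told from informed ballots, it is local strategyproofness. This implies strategyproofness [5, 19], so the Gibbard–Satterthwaite theorem applies [10, 20]. Our problem lies between these cases.

The closest work is by Berker, Conitzer, Hartman, Liu and Oesterheld [3]. They ask how many extra truthful ballots a voter needs in order to do as well as with her best lie. They show that Borda needs $m-2$, and that no anonymous onto rule has a smaller bound valid for all electorates. In our terms, this is the value $1/(m-1)$ for arbitrary errors and for rules that discount guesses by an integer factor. Theorem 4 should be read as an extension of their bound to fractional weights, general rules, bounded errors and frequencies. *Our main result is Theorem 3, which finds the exact value at every error level.*

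**The Geometry of Voting.** Studying manipulation through the boundaries between winning regions goes back to Saari [17], and was developed for hyperplane rules by Mossel, Procaccia and Rácz [14]. Topological obstructions in social choice appear in [2]. We borrow from Sanver and Zwicker [18] the device of replacing a ballot by its reverse. *We use the set where many regions meet to bound the rank of the boundary normals, and then turn that rank bound into a sharp inequality.*

## 3 System Model

Alice and Bob choose among activities $a,b,c$ using Borda scores $2,1,0$, with ties favoring $b$. Bob has told his representative that he ranks them $b,a,c$. Alice ranks them $a,b,c$, but her representative would guess $a,c,b$, which is one swap away. If she reveals her ranking, $a$ and $b$ tie and $b$ wins. If she stays silent and the guess has weight $\gamma$, then $a$ scores $1+2\gamma$ and $b$ scores $2$. Silence therefore pays once $\gamma>1/2$.

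**Member Preferences.** There is a set $A$ of $m\ge3$ alternatives. Member $i$ has a strict ranking $\succ_i$ of $A$ and a preference loss $\ell_i:A\to\mathbb R$ consistent with it. All rankings are possible. This covers the quadratic losses of [7] when preferences are multidimensional, since every ranking of $m$ affinely independent points is induced by some ideal point. The distance $d(\succ,\sigma)$ is the number of pairs on which two rankings disagree. Equivalently, it is the number of adjacent swaps between them.

**GenAI as Digital Representatives.** Member $i$ chooses a revelation level $\alpha_i\in[0,1]$ at a nondecreasing cost $c(\alpha_i)$, with $c(0)=0$. With probability $\lambda(\alpha_i)$, her representative learns $\succ_i$ and casts it as an *informed ballot*. Otherwise it casts a *guess* drawn from a prior $\mu_i$. Here $\lambda$ is strictly increasing, $\lambda(0)=0$, $\lambda(1)=1$, and all draws are independent.

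The expected ballot thus mixes the truth and the prior, and members can withhold but cannot lie, both as in [7]. The GenAI has *error level* $r\ge1$ if each $\mu_i$ is supported on rankings within distance $r$ of $\succ_i$.

**Team Decision Formation.** The platform sees the ballots that are cast, and knows which of them are guesses. It does not see guesses that were overwritten by informed ballots. A *profile* is a nonzero vector $P\in\mathbb Z_{\ge0}^N$ of ballot counts, where $N=2\cdot m!$. We write $e_\succ$ for one informed ballot and $g_\sigma$ for one guess.

A *rule* $f$ maps profiles to alternatives, so it is deterministic and anonymous. It is *near-unanimous* if, for some $\varepsilon>0$, the top alternative of $\succ$ wins whenever the ballots $e_\succ$ make up more than a $1-\varepsilon$ share of the profile.

**Member's Loss.** Member $i$ minimizes $L_i(\boldsymbol\alpha)=\mathbb E[\ell_i(f(P))]+c(\alpha_i)$.

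**Definition 1 (Withholding-Proofness).** A profile $P+g_\sigma$ is *vulnerable* if
$$f(P+g_\sigma)\succ f(P+e_\succ)$$
for some ranking $\succ$ with $d(\succ,\sigma)\le r$. A rule is *withholding-proof* if it has no vulnerable profile.

**Definition 2 (Weight of a Guess).** A rule *gives guesses weight* $\gamma=p/q$, for positive integers $p,q$, if
$$f(P+q\,g_\sigma)\succeq_\sigma f(P+p\,e_\sigma)\qquad\text{for all }P\text{ and }\sigma .$$

In words, $q$ guesses always serve their ranking at least as well as $p$ informed ballots. Counting each guess as $p/q$ of a ballot is one way to achieve this, but the definition does not require it.

**Definition 3 (Regularity).** A rule is *regular* if at least one of the following holds.

1. It is *semialgebraic*: the winner is determined by the signs of finitely many real polynomials in the ballot counts.
2. Its *ties are ordinary*. Call a profile with at most $n$ ballots a $\delta$-*near tie* for $S\subseteq A$ if each alternative in $S$ can be made to win by adding or removing at most $\delta n$ ballots. We require a constant $C$ such that, for all $S$ and $\delta>0$, the fraction of such profiles has upper limit at most $C\delta^{|S|-1}$ as $n\to\infty$.

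Scoring rules, Copeland, maximin, Schulze, ranked pairs, Kemeny and instant runoff are semialgebraic, with any fixed discount on guesses and fixed tie-breaking. So are all hyperplane rules [14].

## 4 Game-Theoretical Analysis

### 4.1 Best Response Analysis

Let $P_{-i}$ be the random profile of the other members. The benefit of revelation to member $i$ is
$$\Delta_i=\mathbb E\big[\ell_i(f(P_{-i}+g_\sigma))-\ell_i(f(P_{-i}+e_{\succ_i}))\big],\qquad\sigma\sim\mu_i .$$

**Proposition 1 (Best Response).** *Member $i$ best responds by maximizing $\lambda(\alpha_i)\Delta_i-c(\alpha_i)$. A rule is withholding-proof if and only if $\Delta_i\ge0$ for all teams, all priors of error level $r$, and all revelation levels of the others.*

*Proof.* The loss $L_i$ equals $c(\alpha_i)-\lambda(\alpha_i)\Delta_i$ plus a term independent of $\alpha_i$. Withholding-proofness makes the integrand of $\Delta_i$ nonnegative. Conversely, any vulnerable profile can be realized with point-mass priors and levels in $\{0,1\}$, and then $\Delta_i<0$. ∎

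When $\Delta_i<0$, silence is the unique best response at any cost, including zero. Withholding-proofness therefore excludes exactly the withholding that a cheaper interface cannot cure.

### 4.2 The Optimal Weight

Let $B_\succ(a)$ be the number of alternatives that $\succ$ ranks below $a$. *Discounted Borda* adds up these scores, multiplies those of guesses by
$$\gamma^*=\frac1{1+\min\{r,m-2\}},$$
and elects an alternative of highest score. Ties are broken by a fixed priority.

**Proposition 2 (Discounted Borda).** *Discounted Borda is near-unanimous, regular and withholding-proof, and it gives guesses weight $\gamma^*$.*

*Proof.* Only withholding-proofness needs an argument. Let $a\succ b$, let $t=B_\succ(a)-B_\succ(b)\ge1$, and let $d(\succ,\sigma)\le r$. Suppose that $\sigma$ ranks $a$ above $b$. An alternative between them in $\sigma$ either lies between them in $\succ$ or forms an inverted pair with one of them. Hence
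$$B_\sigma(a)-B_\sigma(b)\le\min\{t+r,\,m-1\}\le t/\gamma^* .$$
This bound is trivial if $\sigma$ ranks $b$ above $a$. Replacing $g_\sigma$ by $e_\succ$ therefore never reduces the lead of $a$ over $b$. So the old winner cannot be displaced by an alternative that $\succ$ ranks lower. ∎

Weights $\gamma\ge1$ are incompatible with withholding-proofness and near-unanimity for elementary reasons. If $p>q$, the two definitions imply that adding $p-q$ further copies of an informed ballot never helps its ranking, which contradicts near-unanimity. If $p=q$, two blocs of $q$ informed ballots each face an anonymous, unanimous, locally strategyproof rule, which contradicts [5, 10, 19, 20]. We therefore take $\gamma<1$ from now on.

**Theorem 3 (Optimal Weight).** *Let $m\ge3$ and $r\ge1$. Let $f$ be a regular, near-unanimous rule that gives guesses weight $\gamma$, where*
$$\frac1{1+\min\{r,m-2\}}<\gamma<1 .$$
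*Then $f$ is not withholding-proof. Moreover, there is $c_f>0$ such that, for all large $n$, at least a $c_f/n$ fraction of the profiles with at most $n$ ballots are vulnerable.*

The proof is in Appendix B, using the tools of Appendix A. The order $1/n$ cannot be improved: under Borda with any discount, vulnerable profiles lie within bounded distance of finitely many hyperplanes.

The idea is as follows. In a large team, a rule divides the space of profiles into winning regions. The normal of the wall between $a$ and $b$ lists the influence of each ballot on that contest. Our two requirements say that $r$ swaps can raise this influence by a factor of at most $1/\gamma$.

Let $k=2+\min\{r,m-2\}$. Near-unanimity forces $k$ regions to meet, and regularity lets us choose normals for all $\binom k2$ walls inside one space of dimension $k-1$. The influence of a ballot on its first and $k$-th alternatives is then a positive combination of its influences on the $k-1$ adjacent pairs. Each adjacent pair can be pulled apart to these two positions by $k-2$ swaps. A geometric mean over all rankings cancels the unknown coefficients and leaves $\gamma(k-1)\le1$.

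**Theorem 4 (Arbitrary Rules).** *Let $3\le k\le m$ and $r\ge\binom{k-1}2$. The conclusions of Theorem 3 hold for every near-unanimous rule, regular or not, that gives guesses a weight $\gamma$ with $1/(k-1)<\gamma<1$.*

The proof is in Appendix C. Taking $k=3$ or $k=m$ shows that discounted Borda is optimal among all near-unanimous rules when $r=1$ or $r\ge\binom{m-1}2$. For the remaining $r$, a better rule would have to be non-semialgebraic and have abnormally frequent multiway ties.

## 5 Equilibrium Outcomes of Digital Representatives

### 5.1 Baseline

Under direct participation, every member submits her true ranking and the outcome is $f(\sum_ie_{\succ_i})$. If $f$ is withholding-proof and revelation is free, Proposition 1 makes full revelation weakly dominant. Representatives then reproduce the baseline.

When revelation is costly, some ballots remain guesses, and their weight matters.

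### 5.2 Outcome Comparison

**Corollary 5 (Unequal Representation).** *Let $f$ be regular, near-unanimous and withholding-proof, and let $\gamma^*<p/q<1$. In some profile, $q$ like-minded members whose ranking is guessed correctly obtain a strictly worse outcome than $p$ informed ballots would have given them.*

*Proof.* Otherwise $f$ gives guesses weight $p/q$, contradicting Theorem 3. ∎

Members whom the GenAI understands perfectly thus pay for the errors it might make about others.

The theorem also applies to ordinary elections.

**Corollary 6 (Small Lies).** *Let $F$ be an anonymous, near-unanimous, semialgebraic rule on ordinary ballots, and let $\gamma^*<p/q<1$. There are a profile $Q$ and rankings with $d(\succ,\sigma)\le r$ such that $F(Q+p\,e_\sigma)\succ F(Q+q\,e_\succ)$.*

*Proof.* For informed counts $H$ and guess counts $G$, put $f(H,G)=F(qH+pG)$. This rule is semialgebraic and near-unanimous, and it gives guesses weight $p/q$. Theorem 3 provides a vulnerable profile, which is the required example. ∎

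For these rules, the full leverage $m-2$ found in [3] is therefore already available from lies of only $m-2$ swaps.

## 6 Numerical Results

The table evaluates the bounds for $m=10$. For the last row, suppose that all members rank $a$ and $b$ in the top two places. Those who prefer $a$ are informed, and the others are guessed correctly. Under discounted Borda, $a$ wins once its supporters exceed the share $\gamma^*/(1+\gamma^*)$.

| Error level $r$ | 1 | 2 | 3 | 6 | 8 | 36 |
|---|---|---|---|---|---|---|
| Optimal weight, regular rules | 1/2 | 1/3 | 1/4 | 1/7 | 1/9 | 1/9 |
| Upper bound, all rules | 1/2 | 1/2 | 1/3 | 1/4 | 1/4 | 1/9 |
| Informed share needed to win | 1/3 | 1/4 | 1/5 | 1/8 | 1/10 | 1/10 |

**Observation 1.** *Among regular rules, improving the worst-case error from all 45 pairs to 8 pairs permits no additional weight. Accuracy is rewarded only below that level.*

## 7 Conclusion

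Among regular, near-unanimous rules that never reward withholding, a guess with error level $r$ can count for $1/(1+\min\{r,m-2\})$ of an informed ballot and no more. Discounted Borda reaches this limit.

The result concerns deterministic, anonymous rules, and incentives that hold at every profile. Lotteries escape it, since random dictatorship is withholding-proof at full weight. It would be useful to know how much randomness is needed, and what a platform gains by keeping a member's guess after she corrects it. The main open mathematical question is whether Theorem 3 holds without regularity.

## Appendix A. The Large-Team Limit

Let $V_n$ count the vulnerable profiles with at most $n$ ballots. There are $\Theta(n^N)$ profiles of that size in total. Throughout the appendices, assume that $f$ is near-unanimous, that it gives guesses weight $\gamma=p/q<1$, and that
$$V_n=o(n^{N-1})\quad\text{along some sequence of }n. \tag{1}$$
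Both theorems follow once we derive $\gamma\le1/(k-1)$ for the relevant $k$.

Vectors carry the $\ell_1$ norm and linear functionals carry the $\ell_\infty$ norm. An *upper set* of a ranking consists of its first few alternatives.

Besides Brouwer degree and the area and degree formulas for Lipschitz maps [9], we use four standard results.

- **Compactness** [1, Theorem 3.39]. Sets of locally uniformly bounded perimeter have a subsequence converging in $L^1_{\rm loc}$ to a set of locally finite perimeter.
- **Interfaces** [1, Theorem 4.17]. A finite partition $(E_a)$ into sets of locally finite perimeter has essentially disjoint interfaces $\Gamma_{ab}=\Gamma_{ba}$, with unit normals $\nu_{ab}=-\nu_{ba}$, such that $D1_{E_a}=\sum_{b\ne a}\nu_{ab}\,\mathcal H^{N-1}|_{\Gamma_{ab}}$.
- **Multipliers** [8, Theorem 6.1.1]. At a local maximum of a locally Lipschitz $h_0$ subject to locally Lipschitz constraints $h_j=0$, there are numbers $c_j$, not all zero, with $0\in\sum_jc_j\,\partial h_j$. Here $\partial$ is Clarke's generalized gradient.
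- **Uniform finiteness** [4, Section 9.3]. The finite members of a semialgebraic family of sets have bounded cardinality.

### A.1 Winning Regions and Their Normals

Define the *improving directions* of a ranking by
$$I(\succ)=\{e_\succ,\ g_\succ,\ qg_\succ-pe_\succ\}\cup\{e_\succ-g_\sigma:\ d(\succ,\sigma)\le r\}.$$
Let $\mathcal N_{ab}$ be the closed convex cone of functionals that are nonnegative on $I(\succ)$ whenever $a\succ b$, and nonpositive on $I(\succ)$ whenever $b\succ a$. Thus $\mathcal N_{ba}=-\mathcal N_{ab}$.

Put $\Lambda=q-p$ and $\Omega=\{x\in\mathbb R_{>0}^N:\|x\|<1\}$. Define $F_n(x)=f(\Lambda\lfloor nx/\Lambda\rfloor)$, with any value when the argument is zero.

**Lemma A1.** *Along a subsequence of (1), the sets $\{F_n=a\}$ converge in $L^1_{\rm loc}(\Omega)$ to a partition $(E_a)$ of locally finite perimeter. If $U$ is an upper set of $\succ$ and $v\in I(\succ)$, then $\partial_v1_{E_U}\ge0$, where $E_U=\bigcup_{a\in U}E_a$. Moreover, $\nu_{ab}\in\mathcal N_{ab}$ almost everywhere on $\Gamma_{ab}$.*

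*Proof.* The step $qg_\succ-pe_\succ$ never worsens the outcome for $\succ$. Neither does the step $e_\succ-g_\sigma$, unless it starts at a vulnerable profile. Also,
$$\Lambda e_\succ=q(e_\succ-g_\succ)+(qg_\succ-pe_\succ),\qquad \Lambda g_\succ=p(e_\succ-g_\succ)+(qg_\succ-pe_\succ).$$
So for each $v\in I(\succ)$, the vector $\Lambda v$ is a sum of boundedly many such steps.

Let $h=\Lambda/n$, let $\chi_n=1_{\{F_n\in U\}}$, and let $R_n=(\chi_n(\cdot+hv)-\chi_n)/h$. On a compact subset of $\Omega$, the negative part of $R_n$ has integral $O(n^{1-N}V_n)=o(1)$. For a smooth compactly supported $\zeta\ge0$, moving the difference quotient onto $\zeta$ gives $\int\zeta R_n=O(1)$. Hence $R_n$ is bounded in $L^1_{\rm loc}$.

Each $1_{\{F_n=a\}}$ is a difference of two indicators of upper sets of any chosen ranking. Every coordinate direction belongs to some $I(\succ)$, and $F_n$ is constant on grid cubes of side $h$. The sets $\{F_n=a\}$ therefore have locally bounded perimeter, and compactness applies. Since the negative part of $R_n$ vanishes in the limit, $\partial_v1_{E_U}\ge0$.

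Finally,
$$D1_{E_U}=\sum_{a\in U,\ b\notin U}\nu_{ab}\,\mathcal H^{N-1}|_{\Gamma_{ab}}, \tag{2}$$
and the interfaces are essentially disjoint. If $a\succ b$, choose an upper set containing $a$ but not $b$. Then $\nu_{ab}(v)\ge0$ for all $v\in I(\succ)$. The case $b\succ a$ is symmetric. ∎

Let $w_\succ=e_\succ-e_{{\rm rev}(\succ)}$, where ${\rm rev}$ reverses a ranking. Write $\nu[\succ]=\nu(w_\succ)$ and $\kappa=\gamma^{\binom m2}$.

**Lemma A2.** *Let $\nu\in\mathcal N_{ab}$ and $a\succ b$.*

1. *If $\sigma$ also ranks $a$ above $b$ and $d(\succ,\sigma)\le r$, then $\nu[\succ]\ge\gamma\,\nu[\sigma]$.*
2. *We have $\nu[\succ]\ge\kappa\|\nu\|$.*
3. *Let $a_1,\dots,a_k$ be distinct, with $k\ge3$ and indices modulo $k$. Let $\nu_j\in\mathcal N_{a_ja_{j+1}}\setminus\{0\}$. In any nontrivial relation $\sum_jc_j\nu_j=0$, all the $c_j$ are nonzero and have the same sign.*

*Proof.* The definition of the cone gives $\nu(e_\succ)\ge\nu(g_\sigma)\ge\gamma\nu(e_\sigma)\ge0$. The same holds for $-\nu$ and the reversed rankings. Adding the two inequalities proves part 1.

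Taking $\sigma$ equal to $\succ$ shows that $\|\nu\|$ is attained on an informed ballot. Two rankings that agree on $\{a,b\}$ are joined by at most $\binom m2$ adjacent swaps that preserve this pair. Iterating the inequalities shows that one of the nonnegative numbers $\nu(e_\succ)$ and $-\nu(e_{{\rm rev}(\succ)})$ is at least $\kappa\|\nu\|$. This proves part 2.

For part 3, orient the $j$-th edge forward if $c_j>0$ and backward if $c_j<0$, and delete it if $c_j=0$. Unless all the $c_j$ have one strict sign, the result is acyclic and extends to a ranking $\succ$. Then $\sum_jc_j\nu_j[\succ]>0$ by part 2, a contradiction. ∎

### A.2 Walls

Say that $a$ *occurs at* $x$ if every neighborhood of $x$ meets $E_a$ in positive measure. Let $W(x)$ be the nonempty set of alternatives occurring at $x$. The set where $a$ occurs is closed in $\Omega$, so $W(y)\subseteq W(x)$ for $y$ near $x$. Write $d_a(x)$ for the distance from $x$ to that set.

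**Lemma A3.** *Let $x,y\in\Omega$ satisfy $y-x=tw_\succ+z$ with $\|z\|<\kappa t$. Then $b\succeq a$ for all $b\in W(y)$ and $a\in W(x)$.*

*Proof.* Let $U=\{c:c\succeq a\}$. By (2) and Lemma A2(2), $1_{E_U}$ is nondecreasing in every direction of the stated form. These directions form an open set, and $\Omega$ is convex. Thus $1_{E_U}(y')\ge1_{E_U}(x')$ for almost every pair $(x',y')$ near $(x,y)$. The pairs in $E_a\times E_b$ have positive measure there, so $b\in U$. ∎

**Lemma A4.** *Suppose that $W(y)=\{a,b\}$ and $a\succ b$. Near $y$ there is a Lipschitz function $\varphi$ such that:*

- *$W(x)=\{a,b\}$ exactly when $\varphi(x)=0$;*
- *$\varphi(x+tw_\succ)=\varphi(x)+t$;*
- *every $\nu\in\partial\varphi$ belongs to $\mathcal N_{ab}$ and satisfies $\nu[\succ]=1$.*

*Proof.* Work in a ball around $y$ in which only $a$ and $b$ occur, and take $x$ close to $y$. By Lemma A3, $W(x+tw_\succ)$ equals $\{a\}$ for $t>\|x-y\|/\kappa$ and $\{b\}$ for $t<-\|x-y\|/\kappa$. The closed sets of times at which $a$ and $b$ occur cover the segment, so they meet. By Lemma A3 they meet only once. Call this time $-\varphi(x)$.

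Applying the same argument with a crossing point in place of $y$ shows that $\varphi$ is $1/\kappa$-Lipschitz. Also, $a$ occurs at $x$ exactly when $\varphi(x)\ge0$.

By Lemma A1, $1_{E_a}$ is nondecreasing in the ball along the improving directions of rankings that prefer $a$ to $b$. It is nonincreasing along those of the other rankings. Hence so is $\varphi$. Its gradient therefore lies in the stated closed convex set almost everywhere, and so does $\partial\varphi$. ∎

For $a\ne b$, fix a ranking $\succ$ that begins with $a,b$, and put $\mathcal N^1_{ab}=\{\nu\in\mathcal N_{ab}:\nu[\succ]=1\}$. This set is convex, is compact by Lemma A2(2), and does not contain $0$.

**Lemma A5.** *Let $O$ be open with compact closure in $\Omega$. For small $\delta>0$, there is a locally Lipschitz function $\psi$ on $\{x\in O:d_a(x)<\delta,\ d_b(x)<\delta\}$ such that $|\psi|\le C\delta$ and $\partial\psi\subseteq\mathcal N^1_{ab}$. The constant $C$ depends only on $\kappa$.*

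*Proof.* Let $w=w_\succ$, and let $u=w_{\succ'}$ for a ranking $\succ'$ that begins with $b,a$. Put $R=\delta/\kappa$ and $T=(\delta+2R)/\kappa$. Three applications of Lemma A3 give
$$W(x+Ru)=\{b\},\qquad W(x+Ru+tw)\subseteq\{a,b\}\ \ (0<t\le T),\qquad W(x+Ru+Tw)=\{a\}.$$
So there is exactly one $t\in(0,T)$ at which both alternatives occur. Define $\psi(x)=-t$. Locally, $\psi$ is a translate of a function from Lemma A4, plus a constant. ∎

### A.3 Multiway Ties Cannot Be Avoided

Fix $S\subseteq A$ with $|S|=k\ge3$. Let $\mathcal B=\{s\in\mathbb R^S:\sum_as_a=0,\ \max_a|s_a|\le1\}$, a convex body of dimension $k-1$.

**Lemma A6.** *There are $\eta>0$ and a Lipschitz semialgebraic map $\xi:\mathcal B\to\Omega$ with the following properties.*

1. *The open $\eta$-neighborhood of $\xi(\mathcal B)$ lies in $\Omega$, and only alternatives of $S$ occur in it.*
2. *Let $\pi$ be a continuous map from $\mathcal B$ to the probability simplex on $S$, such that $\pi_a(s)>0$ implies $d_a(\xi(s))<\eta$. Then $\pi$ maps boundary to boundary and has degree one.*

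*Proof.* Consider the rankings that place $S$ on top. Give them probabilities $h_\succ(s)$ proportional to
$$\Big(\tfrac1k-\max_{a,b\in S,\ a\succ b}(s_b-s_a)\Big)_+ .$$
A ranking that sorts $s$ decreasingly has value at least $1/k$, so $h$ is well defined and Lipschitz. Put
$$\xi(s)=\eta\mathbf 1+\tfrac12\sum_\succ h_\succ(s)e_\succ .$$

Let $U$ be a common upper set of all rankings with $h_\succ(s)>0$, and let $\succ$ have the largest probability. For small enough $\eta$, independently of $s$, near-unanimity puts almost every point of $(0,2\eta)^N+\frac12h_\succ(s)e_\succ$ in the region of the top alternative of $\succ$. By Lemma A1, adding the remaining terms keeps almost every point in $E_U$. Thus only alternatives of $U$ occur within distance less than $\eta$ of $\xi(s)$. Taking $U=S$ proves part 1.

If $s\in\partial\mathcal B$, two consecutive sorted coordinates of $s$ differ by at least $1/k$. The alternatives above this gap form a common upper set. So $\pi_a(s)=0$ for any $a$ that minimizes $s_a$. Both $s$ and $\pi(s)-\frac1k\mathbf 1$ are negative in that coordinate. The straight-line homotopy between these two maps therefore avoids $0$ on $\partial\mathcal B$, which proves part 2. ∎

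From now on, $O$ is the open $\eta/2$-neighborhood of $\xi(\mathcal B)$. A *ranking of $S$* is always extended by one fixed order of $A\setminus S$ below it.

## Appendix B. Proof of Theorem 3

Take $k=2+\min\{r,m-2\}$.

### B.1 The Normals Have Low Rank

**Lemma B1.** *If $f$ is regular, there are nonzero $\nu_{ab}=-\nu_{ba}\in\mathcal N_{ab}$, for distinct $a,b\in S$, that span a space of dimension at most $k-1$.*

*Proof.* We construct a closed differential form concentrated on the $k$-way ties, and show that a normal from each cone divides it.

*Step 1: approximating forms.* For small $\delta>0$, define on $O$
$$\pi^\delta_a(x)=\frac{(\delta-d_a(x))_+}{\sum_{b\in S}(\delta-d_b(x))_+},\qquad a\in S.$$
The denominator is at least $\delta$, so $\pi^\delta$ is $O(1/\delta)$-Lipschitz. Let $\beta$ be a smooth $(k-1)$-form of integral one, compactly supported in the interior of the simplex. The pullback $\omega_\delta=(\pi^\delta)^*\beta$ is closed in the sense of distributions. It vanishes outside
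$$Z_\delta=\{x\in O:\ d_a(x)<\delta\text{ for all }a\in S\}.$$

*Step 2: bounded mass.* We claim that $\int_O|\omega_\delta|$ is bounded as $\delta\to0$. This is the only use of regularity.

Suppose first that ties are ordinary. If $x\in Z_\delta$, the convergence in Lemma A1 makes $\lfloor nx\rfloor$ a $2\delta$-near tie for $S$ for all large $n$ in the subsequence. Fatou's lemma gives ${\rm vol}(Z_\delta)=O(\delta^{k-1})$. Since $|\omega_\delta|=O(\delta^{1-k})$, the claim follows.

Suppose instead that $f$ is semialgebraic. For almost every $x$, the sign of each defining polynomial at $\Lambda\lfloor nx/\Lambda\rfloor$ is eventually the sign of its top-degree part at $x$. Each $E_a$ thus agrees almost everywhere with an open semialgebraic set, and $\pi^\delta(x)$ is semialgebraic in $(x,\delta)$.

Each coefficient of $\omega_\delta$ is a bounded function times a Jacobian minor of $\pi^\delta$ in $k-1$ coordinates. Fix the other coordinates. By the area formula, the integral of the absolute minor is the integral over the simplex of the number of preimages. This number is finite almost everywhere, and is then bounded independently of $\delta$ and the fixed coordinates by uniform finiteness. Integrating over the fixed coordinates proves the claim.

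*Step 3: a nonzero limit.* For $\|z\|\le\eta/4$ and $\delta<\eta/4$, Lemma A6 applies to $s\mapsto\pi^\delta(\xi(s)+z)$. The pullback of $\beta$ by this map therefore has integral one. Average over $z$ with a continuous probability density $\rho$ supported in that ball. The chain rule holds for almost every $(s,z)$, so Fubini's theorem gives
$$1=\int_O\langle\omega_\delta(x),Y(x)\rangle\,dx,\qquad Y(x)=\int_{\mathcal B}\rho(x-\xi(s))\,\partial_1\xi\wedge\dots\wedge\partial_{k-1}\xi\;ds .$$
The field $Y$ is continuous, compactly supported in $O$, and independent of $\delta$.

By Step 2, a subsequence of $\omega_\delta$ converges weakly to a closed form $\omega$ with measure coefficients. The last display shows that $\omega\ne0$. Write $\omega=\theta\,\mathfrak m$, where $\mathfrak m$ is a finite positive measure and $\theta(x)$ is a unit $(k-1)$-covector. The measure is supported on the relatively closed set $J=\{x\in O:W(x)=S\}$. Choose an open set $O'$ with compact closure in $O$ and $\mathfrak m(O')>0$.

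*Step 4: normals that divide $\theta$.* Fix distinct $a,b\in S$. For each small $\delta$, the function from Lemma A5 is defined near the compact set $J\cap\overline{O'}$. Mollifying it gives a smooth $\psi_\delta$ near that set, with $|\psi_\delta|\le C\delta$ and $d\psi_\delta\in\mathcal N^1_{ab}$. Since $\omega$ is closed, every smooth $(N-k)$-form $\tau$ compactly supported in $O'$ satisfies
$$\int\omega\wedge d\psi_\delta\wedge\tau=-\int\psi_\delta\,\omega\wedge d\tau=O(\delta).$$

Take a weak-* limit $\nu_{ab}(\cdot)$ of $d\psi_\delta$ in $L^\infty(\mathfrak m|_{O'})$. It takes values in the compact convex set $\mathcal N^1_{ab}$. By the display, $\theta(x)\wedge\nu_{ab}(x)=0$ for $\mathfrak m$-almost every $x\in O'$.

Do this for one orientation of each pair, set $\nu_{ba}=-\nu_{ab}$, and choose a point $x$ that works for all pairs. If independent covectors each have zero wedge product with $\theta(x)$, then their wedge product divides $\theta(x)$. Since $\theta(x)$ is nonzero and has degree $k-1$, there are at most $k-1$ of them. ∎

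### B.2 Low Rank Bounds the Weight

Take the normals from Lemma B1, and let $\succ=(a_1,\dots,a_k)$ be a ranking of $S$. By Lemma A2(3), the $k-1$ functionals $\nu_{a_ia_{i+1}}$ with $i<k$ are independent. So they form a basis of the span of all the normals.

Fix a volume form on this span, and let $D(\succ)>0$ be the absolute determinant of that basis. Also put
$$X(\succ)=\nu_{a_1a_k}[\succ]>0 .$$

For $1\le i<k$, define two other rankings of $S$.

- The rotation $R_i(\succ)$ is $(a_{i+1},\dots,a_k,a_1,\dots,a_i)$.
- The stretch $T_i(\succ)$ moves $a_i$ to position $1$ and $a_{i+1}$ to position $k$, keeping the others in order.

Both maps are fixed permutations of positions, and hence bijections on the rankings of $S$.

The $k$ normals around the cycle $a_1,\dots,a_k,a_1$ are dependent. By Cramer's rule, the absolute coefficient of each one is the absolute determinant of the others. By Lemma A2(3), all the coefficients have the same sign. Therefore
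$$D(\succ)\,\nu_{a_1a_k}=\sum_{i=1}^{k-1}D(R_i(\succ))\,\nu_{a_ia_{i+1}} . \tag{3}$$

The stretch uses $(i-1)+(k-i-1)=k-2\le r$ swaps. So Lemma A2(1) gives $\nu_{a_ia_{i+1}}[\succ]\ge\gamma X(T_i(\succ))$. Evaluate (3) at $w_\succ$ and apply the arithmetic–geometric mean inequality:
$$D(\succ)X(\succ)\ \ge\ \gamma\sum_{i=1}^{k-1}D(R_i(\succ))X(T_i(\succ))\ \ge\ \gamma(k-1)\prod_{i=1}^{k-1}\big[D(R_i(\succ))X(T_i(\succ))\big]^{1/(k-1)} .$$

Multiply this over all $k!$ rankings of $S$. Because the $R_i$ and $T_i$ are bijections, the factors $D$ and $X$ cancel, leaving $1\ge(\gamma(k-1))^{k!}$. Thus $\gamma\le1/(k-1)=\gamma^*$.

For $\gamma>\gamma^*$, assumption (1) is therefore false. That is, $\liminf_nV_n/n^{N-1}>0$, which proves Theorem 3. ∎

## Appendix C. Proof of Theorem 4

Without regularity we obtain a relation around one cycle of normals, instead of a common rank bound. Label $S=\{1,\dots,k\}$. Let $w=w_\succ$ for the ranking $1\succ\dots\succ k$, and let $U_j=\{1,\dots,j\}$, with $U_0=\emptyset$. Let $K$ be the closed $\eta/4$-neighborhood of $\xi(\mathcal B)$, and take $\delta$ small.

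*Step 1: a line that visits all the regions.* For $x\in K$, put $y_j=x-j\delta w$ for $0\le j\le k$. For $1\le j\le k$, define the closed set
$$Q_j=\{x\in K:\ W(y_{j-1})\not\subseteq U_{j-1},\ \ W(y_j)\cap U_j\ne\emptyset\}.$$
These sets cover $K$, as one sees by taking the least $j\ge1$ with $W(y_j)\cap U_j\ne\emptyset$. If $x\in Q_j$, Lemma A3 gives $W(x-(j-\frac12)\delta w)=\{j\}$. In particular, $d_j(x)<2k\delta$.

The compact set $M=\bigcap_jQ_j$ contains a point $x_\delta\in\xi(\mathcal B)$. This is the usual Knaster–Kuratowski–Mazurkiewicz argument [16]. If there were no such point, then for small $t>0$ the weights $(t-{\rm dist}(\xi(s),Q_j))_+$, once normalized, would define a map that misses the interior of the simplex. That contradicts Lemma A6.

For $x\in M$ and $1\le j<k$, the set $W(y_j)$ meets both $U_j$ and its complement. The point $y_j$ lies between points where only $j+1$ and only $j$ occur. Hence $W(y_j)=\{j,j+1\}$. By Lemma A4, near any of its points in the interior of $K$, the set $M$ is defined by $k-1$ equations
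$$\varphi_j(x-j\delta w)=0,\qquad\partial\varphi_j\subseteq\{\nu\in\mathcal N_{j,j+1}:\nu(w)=1\}.$$

*Step 2: closing the cycle.* Apply Lemma A5 to the pair $(k,1)$, with $2k\delta$ in place of $\delta$. This gives a function $\psi=O(\delta)$ near $M$, with $\partial\psi\subseteq\mathcal N^1_{k1}$. Maximize
$$\psi(x)-\sqrt\delta\,\|x-x_\delta\|$$
over $M$. A maximizer lies within $O(\sqrt\delta)$ of $x_\delta$, so it is interior to $K$.

The multiplier rule gives numbers $c_j$ with $\sum_j|c_j|=1$, and functionals $\nu_j\in\mathcal N_{j,j+1}$ with indices modulo $k$, such that $\|\sum_jc_j\nu_j\|\le\sqrt\delta$. The normalizations keep each $\nu_j$ in a fixed compact set that avoids $0$. Let $\delta\to0$ along a subsequence. By Lemma A2(3), the limiting coefficients have one strict sign. Absorbing their absolute values gives
$$\nu_1+\dots+\nu_k=0,\qquad\nu_j\in\mathcal N_{j,j+1}\setminus\{0\}. \tag{4}$$

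*Step 3: the inequality.* Let $\rho_j$ be the ranking $(j+1,\dots,k,1,\dots,j)$ of $S$, and let $\bar\rho_j$ reverse it within $S$. For $i\ne j$, both $\rho_j$ and $\bar\rho_i$ rank $i$ above $i+1$, while both $\bar\rho_j$ and $\rho_i$ rank it below.

The rotations $\rho_i$ and $\rho_j$ differ by exchanging two nonempty blocks, of sizes $t$ and $k-t$. Hence
$$d(\rho_j,\bar\rho_i)=d(\bar\rho_j,\rho_i)=\binom t2+\binom{k-t}2\le\binom{k-1}2\le r .$$

Put $z_j=\nu_j[\bar\rho_j]>0$ and $z_j'=-\nu_j[\rho_j]>0$. Evaluating (4) at $w_{\rho_j}$ and at $w_{\bar\rho_j}$, and using Lemma A2(1), gives
$$z_j'=\sum_{i\ne j}\nu_i[\rho_j]\ge\gamma\sum_{i\ne j}z_i,\qquad z_j=-\sum_{i\ne j}\nu_i[\bar\rho_j]\ge\gamma\sum_{i\ne j}z_i' .$$
Summing both inequalities over $j$ yields $\gamma(k-1)\le1$. For larger $\gamma$, assumption (1) is false, which proves Theorem 4. ∎
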